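\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\qrel}[2]{\mathsf D(#1\|#2)}
\newcommand{\kl}[2]{\mathsf D_{\mathsf{KL}}(#1\|#2)}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}

\begin{document}
\title[Dimension-Free Competitive Prediction]{Dimension-Free Competitive Prediction via Hilbert Space Embeddings}
\author{Claude}
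\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum maximum likelihood prediction embeds $n$ samples in a Hilbert space of dimension $d$ and fits a density operator to them. Its guarantees require $n\gg d$. We study arbitrary $d$ by comparing the predictor with an oracle that knows the true state and reweights the empirical eigenspaces by any rule of weighted quadratic variation at most $R^2$. For rules of polynomial resolution, we prove that the minimax regret in quantum relative entropy, over all dimensions, embeddings and distributions, is $R/\sqrt n$ up to powers of $\log n$. This holds from $R\asymp\log n$ up to $R=\sqrt n$, where the oracle becomes unattainable. The rate is achieved by a non-commutative Good--Turing predictor. In particular, one predictor matches the quantum maximum likelihood predictor of the best unitarily invariant convex model class, chosen in hindsight, within $\operatorname{polylog}(nd)/\sqrt n$. The main tool is a local law for the overlaps of empirical eigenvectors with the true state. It holds at every spectral scale and for every distribution of unit vectors.
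\end{abstract}
\keywords{Quantum maximum likelihood prediction, embeddings, Good--Turing estimation, minimax regret, local law}
\maketitle

\section{Introduction}
A predictor trained on $n$ symbols from a very large alphabet will often meet a symbol that it has never seen. Embeddings address this by letting similar symbols share evidence. \citet{SW} formalized the idea using the covariance embedding of \citet{Bach}. Symbols become unit vectors in dimension $d$, their distribution becomes a density operator $\rho$, and a prediction $\sigma$ is charged the quantum relative entropy $\qrel{\rho}{\sigma}$. Their quantum maximum likelihood predictor (QMLP) projects the empirical state onto a model class $\Sigma$. Its error is bounded in terms of $d$, the smallest eigenvalue of $\rho$, and the approximation error of $\Sigma$.

The motivation for this model is that prediction often succeeds although the dimension is large. No worst-case risk bound can account for success when $d\gtrsim n$, because an orthogonal embedding reproduces an alphabet of $d$ letters. Much of $\rho$ may then lie outside the span of the data, and the empirical eigenvalues are strongly biased. Performance depends on how they are corrected, that is, on the choice of $\Sigma$, and the right choice depends on the unknown distribution.

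For an ordinary alphabet there is a good answer. The estimator of \citet{Good} learns from the sample how much probability belongs to the letters seen $k$ times. \citet{OS} showed that it competes with an oracle that knows these probabilities, however large the alphabet is. We ask whether such a guarantee holds after an arbitrary embedding, and how powerful the oracle may be.

After embedding, the role of the counts is played by the eigenvalues of a random matrix. These can be arbitrarily close together, so deleting one sample can change many eigenvectors. Embedded symbols also need not have independent coordinates or concentrated quadratic forms, as is usually assumed in random matrix theory. We show that neither spectral gaps nor distributional assumptions are needed.

\subsection{Contributions}
\begin{enumerate}[(i)]
\item We prove a local law (Theorem \ref{thm:local}) for a Good--Turing estimate of the mass that $\rho$ gives to the empirical eigenspaces. It holds at all scales, with a bound that involves neither $d$ nor $\rho$.
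\item We determine, up to logarithms, the minimax regret against spectral rules of complexity $R$ (Theorem \ref{thm:main}). It is $R/\sqrt n$. The rules need not be monotone, and the oracle selects one after seeing the sample. The lower bound applies to all predictors.
\item We deduce that a symmetric model class for QMLP need not be selected in advance (Corollary \ref{cor:qmlp}). We also show that an oracle with $n/\operatorname{polylog}(n)$ monotone pieces can be matched in every dimension (Corollary \ref{cor:pieces}), whereas one with $n+1$ pieces cannot.
\end{enumerate}

\subsection{Related work}
Sequential prediction of unit vectors under the same loss was studied by \citet{KKW}. They showed that matrix versions of certain add-constant estimators have the classical worst-case regret. Their bounds are linear in $d$.

For alphabets, \citet{MS} analyzed Good--Turing estimates. \citet{AJOS} and \citet{OS} obtained the optimal regret $\tilde\Theta(n^{-1/2})$ against the best function of the counts. \citet{HNSW} obtained the optimal $\tilde O(n^{-2/3})$ against the weaker permutation-invariant oracle. We take the competitive viewpoint from this literature, whose proofs rely on the counts being integers with Poisson or binomial laws.

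In covariance estimation, the overlaps that we estimate were identified asymptotically by \citet{LP} for linear images of vectors with independent coordinates. They underlie nonlinear shrinkage \citep{LW}. \citet{LR} proved a local version for Gaussian data. The recent anisotropic local law of \citet{MM} allows dependent coordinates, but assumes $d\asymp n$ and concentration of quadratic forms. The latter already fails for orthogonal embeddings. \citet{Lam} estimated the overlaps by sample splitting. Leave-one-out estimates indexed by the rank of the eigenvalue were considered by \citet{LW} and by \citet{Bartz}, who documented their instability and left their analysis open. Our estimate is indexed by the value of the eigenvalue, which makes it accessible to resolvent identities.

Several ideas in our proofs have known sources. Lemma \ref{lem:loo} is the stability calculation of \citet{RW} and \citet{DW}, stopped before the usual application of Cauchy--Schwarz. Lemma \ref{lem:two} is an elementary relative of the two-weight estimates for rank-one perturbations of \citet{LT}. The passage from resolvents to other functions follows \citet{HS}.

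\section{Preliminaries}
\subsection{Notation}
Let $\HH_d$ be a complex Hilbert space of finite dimension $d$, and let $\pi_d=I/d$. A state is a positive semidefinite operator of trace one. Inequalities between operators refer to the semidefinite order, and scalars stand for multiples of $I$. We write $\nu(h)=\int h\,d\nu$, and $\TV(h)$ for the total variation of a function $h$. Logarithms are natural, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout,
\[
n\ge4,\qquad L\coloneqq16\log n,\qquad J\coloneqq[-2n,2n],\qquad z=\tau+\mathrm i\eta .
\]

\subsection{Quantum Relative Entropy and Spectral Measures}
For states $\rho,\sigma$, let $\qrel{\rho}{\sigma}=\Tr[\rho(\log\rho-\log\sigma)]$. The value is $\infty$ unless the support of $\sigma$ contains that of $\rho$. By data processing, it dominates the Kullback--Leibler divergence between the outcome distributions of any measurement.

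The spectral measure of a Hermitian $T$ at a unit vector $y$ is the probability measure $\nu$ with $\nu(h)=\mel{y}{h(T)}{y}$. Put $M_\nu(z)=\int|s-z|^{-1}d\nu(s)$. For any probability measure $\nu$ on $[0,n]$ and any $\eta>0$, Jensen's inequality and direct integration give
\begin{equation}\label{eq:basic}
\int_\RR M_\nu(z)^2\,d\tau\le\frac\pi\eta,\qquad \int_J M_\nu(z)\,d\tau\le C\log(n+1/\eta).
\end{equation}

\section{Prediction task}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on a measurable space $\mathcal X$. Let $\varphi:\mathcal X\to\HH_d$ be measurable, with unit vectors as values. Set
\[
v_i=\varphi(X_i),\qquad \rho=\EE\proj{v_1},\qquad S_k=\sum_{i\le k}\proj{v_i},\qquad S=S_n,\qquad S_{-i}=S-\proj{v_i}.
\]
A predictor is a state $\hat\sigma$ computed from the sample and $\varphi$. Let $\Pi_s$ be the projection onto the eigenspace of $S$ with eigenvalue $s\in[0,n]$, and let $d_0=\Tr\Pi_0\vee1$.

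\subsection{Spectral Rules and Regret}
A \emph{rule} is a function $\psi:[0,n]\to\RR$. It defines the state
\begin{equation}\label{eq:rule}
\sigma_\psi\coloneqq\frac1{Z_\psi}\Big(e^{\psi(0)}\frac{\Pi_0}{d_0}+\sum_{s>0}e^{\psi(s)}\Pi_s\Big),
\end{equation}
where $Z_\psi$ normalizes the trace. For an orthogonal embedding, \eqref{eq:rule} assigns probabilities to letters as a function of their counts.

Fix a resolution $0<\delta\le n^{-2}$ and put $\ell=\log(1/\delta)$. Let $\Psi_\delta$ be the set of rules that are bounded by $1/\delta$ in absolute value and are $(1/\delta)$-Lipschitz on $(0,n]$. A jump at zero is allowed. The resolution enters our bounds only through $\ell$, so one may take $\delta=n^{-100}$, for instance.

We measure the complexity of a rule by the weighted quadratic variation
\begin{equation}\label{eq:V}
V(\psi)^2\coloneqq\sup_{0\le t_0<\dots<t_k\le n}\ \sum_{j=1}^k\Big(1+\frac{t_{j-1}}{1+(t_j-t_{j-1})^2}\Big)\big(\psi(t_j)-\psi(t_{j-1})\big)^2 .
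\end{equation}
The weight is at most $2$ unless the increment is shorter than $\sqrt{t_{j-1}}$, the typical fluctuation of a count of size $t_{j-1}$. The functional $V$ is a seminorm, and $V(\mathbf 1_{\{0\}})=1$. Moreover,
\begin{align}
V(\psi)^2&\le2(1+K)\|\psi\|_\infty\TV(\psi) &&\text{if $\psi(s)=0$ for all $s\ge K$},\label{eq:Va}\\
V(\psi)&\le\TV(\psi)+1 &&\text{if $\psi$ is Lipschitz on $[0,n]$ and $s|\psi'(s)|\le1$}.\label{eq:Vb}
\end{align}
For \eqref{eq:Va}, only increments with $t_{j-1}<K$ contribute. For \eqref{eq:Vb}, an increment of size $u$ over $[t,t+h]$ satisfies $tu\le h$. It therefore contributes at most $u^2+u/2$ to \eqref{eq:V}.

Let $\Psi_\delta(R)=\{\psi\in\Psi_\delta:V(\psi)\le R\}$. The regret against a set $\mathcal F$ of rules is
\[
\Reg(\hat\sigma;\mathcal F)\coloneqq\EE\Big[\qrel{\rho}{\hat\sigma}-\inf_{\psi\in\mathcal F}\qrel{\rho}{\sigma_\psi}\Big].
\]
The infimum is inside the expectation, so the oracle knows both $\rho$ and the sample.

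\subsection{The Good--Turing Predictor}
Define two random probability measures on $[0,n]$ by
\begin{equation}\label{eq:mu}
\mu(h)\coloneqq\Tr[\rho\,h(S)],\qquad \hat\mu(h)\coloneqq\frac1n\sum_{i=1}^n\mel{v_i}{h(S_{-i})}{v_i}.
\end{equation}
The second is observable. For an orthogonal embedding, $\mu(\{k\})$ is the probability of the letters seen $k$ times, and $\hat\mu(\{k\})$ is $(k+1)/n$ times the number of letters seen $k+1$ times. This is the Good--Turing formula.

Taking the logarithm in \eqref{eq:rule} gives
\begin{equation}\label{eq:loss}
\qrel{\rho}{\sigma_\psi}=\Tr[\rho\log\rho]+\mu(\{0\})\log d_0+\cL(\psi),\qquad \cL(\psi)\coloneqq\log Z_\psi-\mu(\psi).
\end{equation}
Only the last term depends on $\psi$. We set $\hat\cL(\psi)\coloneqq\log Z_\psi-\hat\mu(\psi)$ and define
\begin{equation}\label{eq:pred}
\hat\sigma_{R,\delta}\coloneqq\sigma_{\hat\psi},\qquad \hat\psi\in\operatorname*{arg\,min}_{\psi\in\Psi_\delta(R)}\hat\cL(\psi).
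\end{equation}
This is a convex problem. The minimum is attained because $\Psi_\delta$ is compact in the uniform norm and $V$ is lower semicontinuous. Any measurable choice of minimizer may be used.

\section{Main Results}
All upper bounds below hold for every $d$, $\varphi$ and $P$.

\subsection{A Local Law for Arbitrary Embeddings}
Let
\[
\Delta(z)\coloneqq\int\frac{d(\hat\mu-\mu)(s)}{s-z},\qquad w(z)\coloneqq1+\frac{|\tau|}{1+\eta^2}.
\]
Thus $\Delta(z)$ compares the two measures near the eigenvalue $\tau$, at scale $\eta$.

\begin{theorem}[Local Good--Turing law]\label{thm:local}
For every $0<\eta\le n$,
\begin{equation}\label{eq:local}
\EE\int_J\frac{|\Delta(z)|^2}{w(z)}\,d\tau\le\frac{C\log^3(n+1/\eta)}{n\eta}.
\end{equation}
In addition, the mass outside the span of the sample satisfies
\begin{equation}\label{eq:missing}
\EE\big|\hat\mu(\{0\})-\mu(\{0\})\big|^2\le\frac{C\log n}{n}.
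\end{equation}
\end{theorem}

An error of $n^{-1/2}$ in one atom near the origin already produces the order $1/(n\eta)$. So \eqref{eq:local} says that all spectral windows together contribute only logarithmically more than one atom, however narrow the windows are. The proof (Section \ref{sec:local}) keeps the effect of one sample on a second paired with the effect of the second on the first. Their product admits a better estimate than the one we have for the square of either effect.

\begin{prop}[Uniform estimation of the loss]\label{prop:unif}
There is a random variable $\Xi\ge0$ with $\EE\,\Xi^2\le C\ell^5/n$ such that
\[
|\hat\mu(\psi)-\mu(\psi)|\le\Xi\,\big(1+V(\psi)\big)\qquad\text{for all }\psi\in\Psi_\delta .
\]
\end{prop}
The proof is in Section \ref{sec:unif}.

\subsection{Minimax Regret}
\begin{theorem}[Dimension-free minimax regret]\label{thm:main}
The following hold.
\begin{enumerate}[(i)]
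\item \textbf{Upper bound.} For every $R\ge1$,
\[
\Reg\big(\hat\sigma_{R,\delta};\Psi_\delta(R)\big)\le C\ell^{5/2}\frac{R}{\sqrt n}.
\]
\item \textbf{Adaptation.} Let $0<\alpha<1$ and $\lambda=C\ell^{5/2}/\sqrt{\alpha n}$, with $C$ sufficiently large. Let $\hat\psi$ minimize $\hat\cL+\lambda V$ over $\Psi_\delta$. With probability at least $1-\alpha$,
\[
\qrel{\rho}{\sigma_{\hat\psi}}\le\inf_{\psi\in\Psi_\delta}\Big\{\qrel{\rho}{\sigma_\psi}+2\lambda\big(1+V(\psi)\big)\Big\}.
\]
\item \textbf{Lower bound.} Let $n\ge C$ and $2\log(4n)\le R\le\sqrt n$. There is an embedding of a finite alphabet in dimension $d\le4n$ for which
\[
\inf_{\hat\sigma}\sup_P\Reg\big(\hat\sigma;\Psi_\delta(R)\big)\ge c\,\frac R{\sqrt n}.
\]
The infimum is over all predictors, whether or not they commute with $S$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:main}. The lower bound uses a nearly orthogonal embedding. Its small inner products split the eigenvalue $1$ into many nearby values, which act as labels for groups of letters.

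\begin{remark}[The unrestricted oracle]\label{rem:oracle}
Among states diagonal in a given eigenbasis of $S$, the best is the pinching of $\rho$ in that basis. This is the target of nonlinear shrinkage, and it is at least as good as every $\sigma_\psi$. Part (iii) with $R=\sqrt n$ shows that no predictor approaches it uniformly over embeddings. The rule used in that proof has at most $n+1$ monotone pieces.
\end{remark}

\subsection{Comparison with Quantum Maximum Likelihood}
Call a non-empty compact set $\Sigma$ of states \emph{symmetric} if it is unitarily invariant and closed under pinching in an orthonormal basis. These are the symmetry conditions of \citet[Proposition 1]{SW}. Every non-empty compact, convex, unitarily invariant class is symmetric, since pinching is an average of unitary conjugations. The QMLP analyzed in that paper is
\[
\hat\sigma_\Sigma=\Big(1-\frac1n\Big)\sigma_\Sigma+\frac{\pi_d}n,\qquad
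\sigma_\Sigma\in\operatorname*{arg\,min}_{\sigma\in\Sigma}\qrel{\rho_n}{\sigma},\qquad
\rho_n=\Big(1-\frac1n\Big)\frac Sn+\frac{\pi_d}n .
\]

\begin{cor}[The best model class in hindsight]\label{cor:qmlp}
With $R=3\log(1+nd)$ and $\delta=(nd)^{-2}$,
\[
\EE\Big[\qrel{\rho}{\hat\sigma_{R,\delta}}-\inf_{\Sigma\text{ symmetric}}\qrel{\rho}{\hat\sigma_\Sigma}\Big]\le\frac{C\log^{7/2}(nd)}{\sqrt n}.
\]
\end{cor}

The bound tends to zero even for $d=\exp(n^{1/8})$. It needs no condition on the eigenvalues of $\rho$ or on the expressivity of $\Sigma$. The proof (Section \ref{sec:qmlp}) shows that every such QMLP is a rule of logarithmic complexity.

The next corollary, proved in Section \ref{sec:pieces}, concerns a benchmark that does not involve $V$.

\begin{cor}[Piecewise monotone rules]\label{cor:pieces}
Let $1\le m\le n$. Let $\mathcal F_m$ consist of the $\psi\in\Psi_\delta$ for which $(0,n]$ splits into at most $m$ intervals of monotonicity. With $R=48\,m^{1/3}n^{1/6}\log^{3/2}n$,
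\[
\Reg\big(\hat\sigma_{R,\delta^2};\mathcal F_m\big)\le C\ell^4(m/n)^{1/3}.
\]
\end{cor}
Together with Remark \ref{rem:oracle}, this places the threshold for vanishing regret at $m=n$, up to logarithms.

\subsection{Computing the Good--Turing Measure}
The measure $\hat\mu$ depends only on the Gram matrix $\mathsf K=(\langle v_i,v_j\rangle)_{i,j}$. Indeed, $\mel{v_i}{(S-z)^{-1}}{v_i}=1+z[(\mathsf K-z)^{-1}]_{ii}$, and the Sherman--Morrison formula then gives
\[
\int\frac{d\hat\mu(s)}{s-z}=-1-\frac1{nz}\sum_{i=1}^n\frac1{[(\mathsf K-z)^{-1}]_{ii}} .
\]
Replacing each diagonal entry by the average of all of them gives the relation behind the formula of \citet{LP}. For an orthogonal embedding the entries need not concentrate, and keeping them separate gives the formula of \citet{Good}.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:local}}\label{sec:local}
We use the intrinsic-dimension Bernstein inequality (\citealp{Minsker}; \citealp[Theorem 7.7.1]{Tropp}). Let $Y_i$ be independent centered Hermitian matrices with $\|Y_i\|\le u$ and $\sum_i\EE Y_i^2\le W$. For $t\ge\|W\|^{1/2}+u/3$,
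\begin{equation}\label{eq:bern}
\PP\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le\frac{4\Tr W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+ut/3}\Big).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $k\le n$ and $0<\varepsilon\le1$. With probability at least $1-n^{-3}$, both inequalities $\pm(S_k-k\rho)\le\varepsilon k\rho+L/\varepsilon$ hold.
\end{lemma}
\begin{proof}
Let $Q=(\varepsilon k\rho+L/\varepsilon)^{-1/2}$ and $Y_i=\pm Q(\proj{v_i}-\rho)Q$. Then $\|Y_i\|\le\varepsilon/L$ and $\sum_i\EE Y_i^2\le(\varepsilon k/L)Q\rho Q$. The last operator has norm at most $1/L$ and trace at most $n/L^2$. Raise one of its largest eigenvalues to $1/L$ and call the result $W$. Then $\Tr W/\|W\|\le2n$. By \eqref{eq:bern} with $t=1$ and $u=1/L$, each sign fails with probability at most $8ne^{-3L/8}=8n^{-5}$.
\end{proof}

Put $\kappa=2L$, and call $T\ge0$ \emph{good} if
\begin{equation}\label{eq:good}
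\rho\le\frac4n(T+\kappa).
\end{equation}
By Lemma \ref{lem:conc} with $\varepsilon=1/2$, each of $S_{n-2}$ and $S_{n-1}$ is good with probability at least $1-n^{-3}$.

Let $x,y$ be independent copies of $v_1$, independent of the sample. For a bounded Borel $h:[0,n]\to\mathbb C$, define
\[
A_T(x,y)=\mel{x}{h(T+\proj y)-h(T)}{x},\qquad \bar A_T(y)=\EE_xA_T(x,y),
\]
and let $B_T(x,y)=|A_T(x,y)|+|\bar A_T(y)|$.

\begin{lemma}\label{lem:loo}
We have
\begin{equation}\label{eq:loo}
\tfrac12\EE|\hat\mu(h)-\mu(h)|^2\le\frac1n\EE|\mel{x}{h(S_{n-1})}{x}|^2+\EE|\bar A_{S_{n-1}}(y)|^2+\EE\big[B_{S_{n-2}}(x,y)B_{S_{n-2}}(y,x)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_i=\mel{v_i}{h(S_{-i})}{v_i}-\Tr[\rho h(S_{-i})]$. Then
\[
\hat\mu(h)-\mu(h)=\frac1n\sum_i\xi_i-\frac1n\sum_i\bar A_{S_{-i}}(v_i).
\]
By Jensen's inequality, the second average has second moment at most $\EE|\bar A_{S_{n-1}}(y)|^2$. The first has second moment at most $n^{-1}\EE|\xi_1|^2+|\EE\,\xi_1\overline{\xi_2}|$.

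Write $x=v_1$, $y=v_2$, $T=\sum_{i\ge3}\proj{v_i}$ and $\zeta(x)=\mel x{h(T)}x-\Tr[\rho h(T)]$. Then
\[
\xi_1=\zeta(x)+A_T(x,y)-\bar A_T(y),\qquad \xi_2=\zeta(y)+A_T(y,x)-\bar A_T(x).
\]
The product $\zeta(x)\overline{\xi_2}$ has mean zero in $y$. The product $(A_T(x,y)-\bar A_T(y))\overline{\zeta(y)}$ has mean zero in $x$. What remains of $\xi_1\overline{\xi_2}$ has modulus at most $B_T(x,y)B_T(y,x)$.
\end{proof}

The next lemma is deterministic. It expresses the fact that the spectral measures at $y$ before and after adding $\proj y$ cannot both be large in the same place.

\begin{lemma}\label{lem:two}
Let $\nu$ be the spectral measure of a Hermitian $T$ at a unit vector $y$, and let $b(z)=1+\mel y{(T-z)^{-1}}y$. For every $\eta>0$,
\[
\int_\RR\frac{\im b(z)}{|b(z)|^2}\,M_\nu(z)^2\,d\tau\le C\log^2(2+1/\eta).
\]
\end{lemma}
\begin{proof}
Let $\nu'$ be the spectral measure of $T+\proj y$ at $y$. The Sherman--Morrison formula gives $\int(s-z)^{-1}d\nu'(s)=1-1/b(z)$. Let $\mathsf P_t(u)=t/(\pi(u^2+t^2))$ be the Poisson kernel, and put
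\[
p_t=\pi\,\mathsf P_t*\nu=\im b(\cdot+\mathrm it),\qquad q_t=\pi\,\mathsf P_t*\nu'=\frac{\im b(\cdot+\mathrm it)}{|b(\cdot+\mathrm it)|^2}.
\]
Both functions have integral $\pi$, and $p_tq_t\le1$ pointwise.

Let $t\ge\eta$. Comparing kernels gives $p_t\le2p_{2t}$ and $q_{t+\eta}\le2q_t$. The semigroup property and Jensen's inequality give $p_{2t}^2\le\mathsf P_t*p_t^2$. Hence
\[
\int p_t^2q_\eta\le4\int(\mathsf P_t*p_t^2)\,q_\eta=4\int p_t^2q_{t+\eta}\le8\int p_t^2q_t\le8\pi .
\]
Since $p_t\le1/t$, the left side is also at most $\pi/t^2$. Next,
\[
\frac1{\sqrt{u^2+\eta^2}}=\int_\eta^\infty\frac{t\,dt}{(u^2+t^2)^{3/2}}\le\int_\eta^\infty\frac{dt}{u^2+t^2},
\]
so $M_\nu(z)\le\int_\eta^\infty p_t(\tau)\,dt/t$. Minkowski's inequality in $L^2(q_\eta\,d\tau)$ now yields
\[
\Big(\int M_\nu(z)^2q_\eta(\tau)\,d\tau\Big)^{1/2}\le\int_\eta^\infty\min\Big\{\sqrt{8\pi},\frac{\sqrt\pi}t\Big\}\frac{dt}t\le C\log(2+1/\eta).\qedhere
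\]
\end{proof}

We now prove \eqref{eq:local}. Put $\Lambda=\log(n+1/\eta)$, so that $\kappa\le C\Lambda$. Apply \eqref{eq:loo} to $h(s)=(s-z)^{-1}$, divide by $w\ge1$, and integrate over $\tau\in J$.

By \eqref{eq:basic}, the first term contributes at most $\pi/(n\eta)$. Each of $|A_T|$ and $|\bar A_T|$ is bounded by $M_\nu+M_{\nu'}$ for two probability measures on $[0,n]$ that do not depend on $z$. So, again by \eqref{eq:basic}, the events where $S_{n-1}$ or $S_{n-2}$ is not good contribute at most $Cn^{-3}/\eta$. It remains to show that, for each good $T$ with $\|T\|\le n-1$,
\begin{equation}\label{eq:goal}
\int_J\EE_{x,y}\Big[|\bar A_T(y)|^2+B_T(x,y)B_T(y,x)\Big]\frac{d\tau}w\le\frac{C\Lambda^3}{n\eta}.
\end{equation}

Fix such a $T$. Let $G=(T-z)^{-1}$, let $\nu_y$ be the spectral measure of $T$ at $y$, and write
\[
b_y=1+\mel yGy,\qquad M_y=M_{\nu_y}(z),\qquad \gamma(x,y)=|\mel xGy\mel yGx|.
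\]
The function $\gamma$ is symmetric. The Sherman--Morrison formula, and Cauchy--Schwarz in an eigenbasis of $T$, give
\begin{equation}\label{eq:gamma}
|A_T(x,y)|=\frac{\gamma(x,y)}{|b_y|},\qquad \gamma(x,y)\le M_xM_y .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:good},
\begin{equation}\label{eq:ward}
\EE_x\gamma(x,y)\le\big(\mel y{G^*\rho G}y\,\mel y{G\rho G^*}y\big)^{1/2}\le\frac4n\Theta_y,
\end{equation}
where
\begin{equation}\label{eq:theta}
\Theta_y\coloneqq\int\frac{s+\kappa}{|s-z|^2}\,d\nu_y(s)=(\tau+\kappa)\frac{\im b_y}\eta+\re b_y-1 .
\end{equation}

\emph{Case $\eta\ge2$.} Here $|b_y|\ge1/2$ and $\gamma\le\eta^{-2}$. Hence $\EE_x|A_T(x,y)|^2\le16\Theta_y/(n\eta^2)$. By Jensen's inequality and Cauchy--Schwarz, the expectation in \eqref{eq:goal} is at most $5\,\EE_{x,y}|A_T(x,y)|^2$. We have $(|\tau|+\kappa)/w\le2\kappa\eta^2$, $\int\im b_y\,d\tau=\pi$ and $\re b_y-1\le M_y$. Thus \eqref{eq:theta} and \eqref{eq:basic} give
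\[
\int_J\frac{\Theta_y}w\,d\tau\le2\pi\kappa\eta+C\Lambda\le C\Lambda\eta,
\]
and \eqref{eq:goal} follows.

\emph{Case $\eta<2$.} Now $|\tau|+\kappa\le\kappa w$, so
\begin{equation}\label{eq:theta2}
\Theta_y\le\frac{\kappa w}\eta\im b_y+(\re b_y-1)_+ .
\end{equation}
In particular, for every $y$,
\[
|\bar A_T(y)|\le\frac{4\Theta_y}{n|b_y|}\le\frac{8\kappa w}{n\eta}.
\]
Expand the product in \eqref{eq:goal}. Every term containing a factor $|\bar A_T|$ has expectation at most $\frac{8\kappa w}{n\eta}\EE_{x,y}|A_T(x,y)|$. By the second bound in \eqref{eq:basic}, these terms contribute at most $C\Lambda^2/(n\eta)$. The only remaining term satisfies
\begin{align*}
\EE_{x,y}|A_T(x,y)A_T(y,x)|
&\overset{(a)}\le\EE_{x,y}\Big[\gamma(x,y)\frac{M_x}{|b_x|}\frac{M_y}{|b_y|}\Big]
\overset{(b)}\le\EE_{x,y}\Big[\gamma(x,y)\frac{M_y^2}{|b_y|^2}\Big]\\
&\overset{(c)}\le\frac4n\EE_y\Big[\frac{\kappa w}\eta\frac{\im b_y}{|b_y|^2}M_y^2+M_y^2\Big],
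\end{align*}
where
\begin{enumerate}[(a)]
\item uses both parts of \eqref{eq:gamma};
\item uses $2st\le s^2+t^2$ and the symmetry of $\gamma$;
\item uses \eqref{eq:ward}, \eqref{eq:theta2} and $(\re b-1)_+\le|b|^2$.
\end{enumerate}
By Lemma \ref{lem:two} and \eqref{eq:basic}, its integral against $d\tau/w$ is at most $C\Lambda^3/(n\eta)$. This proves \eqref{eq:goal}, and hence \eqref{eq:local}.

For \eqref{eq:missing}, take $h=\mathbf 1_{\{0\}}$ in Lemma \ref{lem:loo}. The operator $h(T)-h(T+\proj y)$ is either zero or $\proj e$ for a unit vector $e\in\ker T$. Hence $|A_T|\le1$ always. For good $T$, \eqref{eq:good} gives $\EE_x|A_T(x,y)|^2\le\mel e\rho e\le4\kappa/n$. By Cauchy--Schwarz, each term on the right of \eqref{eq:loo} is at most $C\kappa/n$. \qed

\subsection{Proof of Proposition \ref{prop:unif}}\label{sec:unif}
Let $\psi\in\Psi_\delta$ and $V=V(\psi)$. Define $g(s)=\psi(s)-\psi(0+)$ on $(0,n]$. Extend it by $0$ on $(-\infty,0]$ and by $g(n)$ on $[n,\infty)$. Then $g$ is $(1/\delta)$-Lipschitz, and
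\[
V(g)\le V,\qquad |g|\le\min\{V,n/\delta\},\qquad |\psi(0)-\psi(0+)|\le V.
\]
Since $\hat\mu$ and $\mu$ have equal total mass,
\begin{equation}\label{eq:split}
|(\hat\mu-\mu)(\psi)|\le|(\hat\mu-\mu)(g)|+V|(\hat\mu-\mu)(\{0\})|.
\end{equation}

Extend $g$ from $[0,n]$ to the plane by
\[
F(z)=\Big(1-\frac{\operatorname{dist}(z,[0,n])}n\Big)_+\int_0^1g(\tau+u|\eta|)\,du .
\]
This function is Lipschitz, even in $\eta$, and supported in $J\times[-n,n]$. The Cauchy--Pompeiu formula gives $g(s)=\pi^{-1}\iint\bar\partial F(z)(s-z)^{-1}d\tau\,d\eta$ for $s\in[0,n]$. Since $\Delta(\bar z)=\overline{\Delta(z)}$,
\begin{equation}\label{eq:HS}
|(\hat\mu-\mu)(g)|\le C\int_0^n\int_J|\nabla F(z)|\,|\Delta(z)|\,d\tau\,d\eta .
\end{equation}
For $\eta>0$, let $\omega(z)$ be the oscillation of $g$ on $[\tau,\tau+\eta]$. Both partial derivatives of $\eta^{-1}\int_\tau^{\tau+\eta}g$ are at most $\omega(z)/\eta$ in modulus. Therefore
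\begin{equation}\label{eq:grad}
|\nabla F|\le\frac{2\omega}\eta+\frac Vn\qquad\text{and}\qquad|\nabla F|\le\frac3\delta .
\end{equation}

If $\omega(z)>0$, it is attained at two points $s<t$ of $[\tau,\tau+\eta]\cap[0,n]$. As $|\tau|\le s+\eta$ and $t-s\le\eta$,
\[
w(z)\le\frac32\Big(1+\frac s{1+(t-s)^2}\Big).
\]
When $\tau$ runs through a coset of $\eta\mathbb Z$, the resulting intervals $(s,t)$ are disjoint. So the sum of $\omega^2w$ over the coset is at most $\frac32V^2$. Integrating over cosets gives $\int\omega^2w\,d\tau\le\frac32\eta V^2$. Also, $n^{-2}\int_Jw\,d\tau\le4/n+8/(1+\eta^2)\le8/\eta$ for $\eta\le n$. Thus
\begin{equation}\label{eq:energy}
\int_J|\nabla F|^2w\,d\tau\le\frac{CV^2}\eta .
\end{equation}

In \eqref{eq:HS}, the range $\eta<\delta^2$ contributes at most $C\delta\ell$, by \eqref{eq:basic} and the second bound in \eqref{eq:grad}. On the remaining range, apply Cauchy--Schwarz in $\tau$ and use \eqref{eq:energy}. Together with \eqref{eq:split}, this proves the stated inequality with
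\[
\Xi=C\int_{\delta^2}^n\Big(\int_J\frac{|\Delta|^2}w\,d\tau\Big)^{1/2}\frac{d\eta}{\sqrt\eta}+|(\hat\mu-\mu)(\{0\})|+C\delta\ell,
\]
which does not depend on $\psi$. By Minkowski's inequality and Theorem \ref{thm:local},
\[
(\EE\,\Xi^2)^{1/2}\le\frac{C\ell^{3/2}}{\sqrt n}\int_{\delta^2}^n\frac{d\eta}\eta+C\sqrt{\frac{\log n}n}+C\delta\ell\le\frac{C\ell^{5/2}}{\sqrt n}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
Proposition \ref{prop:unif} gives $|\hat\cL(\psi)-\cL(\psi)|\le\Xi(1+V(\psi))$ on $\Psi_\delta$. For the minimizer in \eqref{eq:pred}, it follows that $\cL(\hat\psi)\le\inf_{\Psi_\delta(R)}\cL+2\Xi(1+R)$. Taking expectations and using \eqref{eq:loss} proves Part (i).

For Part (ii), Chebyshev's inequality gives $\Xi\le\lambda$ with probability at least $1-\alpha$. On that event, for every $\psi\in\Psi_\delta$,
\[
\cL(\hat\psi)\le\hat\cL(\hat\psi)+\lambda(1+V(\hat\psi))\le\hat\cL(\psi)+\lambda(1+V(\psi))\le\cL(\psi)+2\lambda(1+V(\psi)).
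\]

We turn to Part (iii). We construct a prior under which no predictor improves much on $\pi_d$, whereas the oracle does.

\emph{Construction.} Let $0<\varepsilon\le1/144$ be a universal constant to be chosen, and set
\[
r=\lfloor R\sqrt n/2\rfloor,\qquad N=2r\lceil n/(2r)\rceil,\qquad d=2N,\qquad a=\sqrt{\varepsilon r/n}.
\]
Then $R\sqrt n/4\le r\le n/2$, $n\le N\le2n$ and $a\le1/4$. Split $\HH_d$ into $N$ orthogonal planes, and divide the planes into $2r$ groups of equal size. In each plane of group $j$, embed two letters as unit vectors with inner product $c_j=j/(2rn)\le1/n$.

Let $\omega_1,\omega_3,\dots,\omega_{2r-1}$ be independent uniform signs, and put $\omega_{2j}=-\omega_{2j-1}$. A plane $b$ in group $j$ receives probability $p_b=(1+a\omega_j)/N$, shared equally by its two letters. Let $u$ be the uniform distribution on the planes. Expectations below include the signs. On plane $b$ the eigenvalues of $\rho$ are $p_b(1\pm c_j)/2$, so
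\begin{equation}\label{eq:base}
\qrel\rho{\pi_d}\le\kl pu+n^{-2}.
\end{equation}

\emph{The predictor.} Let $\bar p$ and $\bar\omega_j$ be posterior means. Apply data processing to the measurement that identifies the plane. The posterior mean minimizes the expected Kullback--Leibler loss, so every predictor satisfies
\[
\EE\qrel\rho{\hat\sigma}\ge\EE\kl p{\bar p}=\EE\kl pu-\EE\kl{\bar p}u\ge\EE\kl pu-a^2\EE\bar\omega_1^2 .
\]
The last step bounds the divergence by the chi-square divergence.

Let $U$ be the number of samples in group $1$ minus the number in group $2$. The likelihood factorizes over the independent signs, and $\bar\omega_1=\tanh(U\operatorname{artanh}a)$. Given the signs, $U$ is a sum of $n$ independent variables with mean $\pm a/r$ and second moment $1/r$. Therefore
\[
\EE\bar\omega_1^2\le4a^2\Big(\frac nr+\frac{n^2a^2}{r^2}\Big)=4(\varepsilon+\varepsilon^2)\le8\varepsilon .
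\]
With \eqref{eq:base}, this gives
\begin{equation}\label{eq:learner}
\EE\qrel\rho{\hat\sigma}\ge\EE\qrel\rho{\pi_d}-8\varepsilon a^2-n^{-2}.
\end{equation}

\emph{The oracle.} Let $\psi_0$ vanish outside $\mathcal I=(1,1+(2r+1)/(2rn))$, take the values $\psi_0(1+c_j)=\log(1+a\omega_j)$ for $1\le j\le2r$, and interpolate linearly. Put $\psi=\psi_0+(\log d_0)\mathbf 1_{\{0\}}$, so that $\sigma_\psi\propto e^{\psi_0(S)}$.

We have $|\psi_0|\le2a$, and the slopes of $\psi_0$ are at most $8arn\le n^2$. By \eqref{eq:Va} with $K=2$,
\[
V(\psi_0)^2\le6\cdot2a\cdot4a(2r+1)\le144\,\varepsilon r^2/n\le R^2/4 .
\]
Since $\log d_0\le\log(4n)\le R/2$, the rule $\psi$ belongs to $\Psi_\delta(R)$.

Consider a plane in group $j$ whose letters occur $k\le k'$ times. If $k=0$, both eigenvalues of $S$ on it are integers. If $k=1<k'$, one is at least $k'$ and the other is at most $1$. If $k\ge2$, both are at least $2(1-c_j)\ge3/2$. In none of these cases does an eigenvalue lie in $\mathcal I$. If $k=k'=1$, the eigenvalues are $1\pm c_j$, and $\rho$ equals $(1+a\omega_j)S/d$ on the plane.

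Let $\mathcal B$ be the set of planes of this last type, and let $j(b)$ be the group of $b$. Using $\log(1+t)\le t$,
\begin{align*}
\qrel\rho{\sigma_\psi}-\qrel\rho{\pi_d}&=\log\frac{\Tr e^{\psi_0(S)}}d-\Tr[\rho\,\psi_0(S)]\\
&\le\frac1d\sum_{b\in\mathcal B}\Big[a\omega_{j(b)}-(1+c_{j(b)})(1+a\omega_{j(b)})\log(1+a\omega_{j(b)})\Big].
\end{align*}
For $|t|\le1/4$, we have $(1+t)\log(1+t)\ge t+t^2/3$ and $|(1+t)\log(1+t)|\le2|t|$. Each bracket is thus at most $-a^2/3+2a/n$. This is at most $-a^2/4$ for large $n$, because $a^2\ge\varepsilon/(4\sqrt n)$. Moreover, $np_b\in[3/8,5/4]$, so
\[
\PP(b\in\mathcal B\mid\omega)=n(n-1)(p_b/2)^2(1-p_b)^{n-2}\ge c_*
\]
for a universal $c_*>0$ that does not depend on $\varepsilon$. Hence
\begin{equation}\label{eq:oracle}
\EE\qrel\rho{\sigma_\psi}\le\EE\qrel\rho{\pi_d}-c_*a^2/8 .
\end{equation}

Choose $\varepsilon\le c_*/128$. By \eqref{eq:learner} and \eqref{eq:oracle}, the regret averaged over the signs is at least $c_*a^2/16-n^{-2}$. Since $a^2\ge\varepsilon R/(4\sqrt n)$, this is at least $cR/\sqrt n$ for $n\ge C$. \qed

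\subsection{Proof of Corollary \ref{cor:qmlp}}\label{sec:qmlp}
By unitary invariance, a symmetric $\Sigma$ is closed under pinching in every orthonormal basis. Pinching any of its elements in the Fourier transform of an eigenbasis gives $\pi_d\in\Sigma$. The minimum defining $\sigma_\Sigma$ is therefore finite. Since $\rho_n>0$, we get $\sigma_\Sigma>0$.

For Hermitian $H$, the function $t\mapsto\Tr[\rho_ne^{\mathrm itH}(\log\sigma_\Sigma)e^{-\mathrm itH}]$ is maximal at $t=0$. Its derivative vanishes there for every $H$, so $\rho_n$ and $\sigma_\Sigma$ commute. Let $r_i$ and $q_i$ be their eigenvalues in a common eigenbasis.

Rotate in the $(i,j)$ plane and then pinch. This replaces $(q_i,q_j)$ by
\[
\big((1-t)q_i+tq_j,\ tq_i+(1-t)q_j\big)
\]
for any chosen $t\in[0,1]$, and stays in $\Sigma$. The derivative of $\sum_kr_k\log q_k$ at $t=0$ must be non-positive, that is, $(q_j-q_i)(r_i/q_i-r_j/q_j)\le0$. So $q_i>q_j$ implies $q_i/q_j\le r_i/r_j$, and
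\[
|\log q_i-\log q_j|\le|\log r_i-\log r_j|\qquad\text{for all }i,j.
\]
Mixing $\sigma_\Sigma$ with $\pi_d$ can only decrease the left side.

If $s_i$ is the corresponding eigenvalue of $S$, then $r_i$ is proportional to $s_i+\beta$, with $\beta=n/((n-1)d)\ge1/d$. Interpolate linearly in $\log(s+\beta)$ and extend by constants. This gives a function $\psi_0$ with
\[
\hat\sigma_\Sigma\propto e^{\psi_0(S)},\qquad\psi_0(0)=0,\qquad|\psi_0'(s)|\le\frac1{s+1/d}.
\]
Thus $\hat\sigma_\Sigma=\sigma_\psi$ for $\psi=\psi_0+(\log d_0)\mathbf 1_{\{0\}}\in\Psi_\delta$. By \eqref{eq:Vb}, $V(\psi)\le\log(1+nd)+1+\log d\le R$. Theorem \ref{thm:main}(i) completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:pieces}}\label{sec:pieces}
Let $K=L(n/m)^{1/3}$. We modify each rule so that it agrees with the empirical state, up to normalization, on eigenvalues above $2K$.

Let $(u_a)$ be an orthonormal eigenbasis of the range of $S$, with eigenvalues $s_a$, and put $\theta_a=n\mel{u_a}\rho{u_a}$. If $\Pi_0\ne0$, add one index with $s_a=0$ and $\theta_a=n\Tr[\rho\Pi_0]$. There are at most $n+1$ indices, and $\sum_a\theta_a=n$. The functions
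\[
\phi_a(t)=\theta_a\log\theta_a-\theta_at-\theta_a+e^t
\]
are convex and non-negative. Since $\log Z\le\log n+Z/n-1$, every rule satisfies
\begin{equation}\label{eq:unnorm}
\cL(\psi)\le\log n-\frac1n\sum_a\theta_a\log\theta_a+\frac1n\sum_a\phi_a(\psi(s_a)),
\end{equation}
with equality if $Z_\psi=n$.

Take $\psi\in\mathcal F_m$ and add a constant so that $Z_\psi=n$. Then $\psi(s_a)\le\log n$ for every $a$. Let $g$ be $\psi$ clipped to $[-\log n,\log n]$. It satisfies $\phi_a(g(s_a))\le\phi_a(\psi(s_a))+1/n$. Let $\chi(s)=\min\{1,(s/K-1)_+\}$, and define
\[
\tilde\psi(s)=\log(s\vee1)+g_1(s),\qquad g_1(s)=(1-\chi(s))\big(g(s)-\log(s\vee1)\big).
\]
Then $\tilde\psi\in\Psi_{\delta^2}$. The function $g_1$ vanishes for $s\ge2K$, is bounded by $2\log n$, and has total variation at most $(2m+5)\log n$. By \eqref{eq:Va} and \eqref{eq:Vb},
\[
V(\tilde\psi)\le\sqrt{84Km}\,\log n+2\log n\le12\sqrt{Km}\,\log n=R.
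\]
By \eqref{eq:unnorm}, convexity, and the bound $\phi_a(\log s_a)\le(\theta_a-s_a)^2/s_a$,
\begin{equation}\label{eq:approx}
\cL(\tilde\psi)\le\cL(\psi)+\frac2n+Y,\qquad Y\coloneqq\frac1n\sum_{a:s_a>K}\frac{(\theta_a-s_a)^2}{s_a}.
\end{equation}
The variable $Y$ does not depend on $\psi$, and $Y\le n+1$ always.

By Lemma \ref{lem:conc}, with probability at least $1-n^{-2}$ we have $|\theta_a-s_a|\le\varepsilon\theta_a+L/\varepsilon$ for all $s_a>0$ and all $\varepsilon=2^{-j}\in[1/n,1/2]$. Suppose this holds and $s_a>K\ge L$. The choice $\varepsilon=1/2$ gives $\theta_a\le6s_a$. Choosing $\varepsilon$ between $\frac14\sqrt{L/s_a}$ and $\frac12\sqrt{L/s_a}$ then gives $|\theta_a-s_a|\le7\sqrt{Ls_a}$. At most $n/K$ eigenvalues exceed $K$, so $\EE Y\le49L/K+2/n$.

Combining \eqref{eq:approx} with Theorem \ref{thm:main}(i) at resolution $\delta^2$, the regret is at most
\[
C\ell^{5/2}\frac R{\sqrt n}+\frac{49L}K+\frac4n\le C\ell^4(m/n)^{1/3}.
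\]
This completes the proof. \qed

\section{Concluding Remarks}
We determined, up to logarithms, the cost of learning how to reweight the empirical eigenspaces of an embedded sample. The cost is governed by the complexity of the rule, uniformly over the dimension, the vocabulary and the spectrum of the true state.

The lower bound in Theorem \ref{thm:main} concerns $\Psi_\delta(R)$. We do not claim that the exponents in Corollaries \ref{cor:qmlp} and \ref{cor:pieces} are optimal for their own benchmarks. In particular, the results of \citet{HNSW} suggest that $n^{-2/3}$ may be attainable against symmetric QMLP. Theorem \ref{thm:local} controls only second moments, and higher moments would improve the dependence on $\alpha$ in the adaptive bound.

Our guarantees are stated in the embedded domain and assume independent samples. Regret bounds for the log loss of the measured output on the original vocabulary, and for dependent sequences, remain open.

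\begin{thebibliography}{20}
\bibitem[Acharya et~al.(2013)]{AJOS} J.~Acharya, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh. Optimal probability estimation with applications to prediction and classification. In \emph{Conference on Learning Theory}, 2013.
\bibitem[Bach(2023)]{Bach} F.~Bach. Information theory with kernel methods. \emph{IEEE Transactions on Information Theory}, 69(2):752--775, 2023.
\bibitem[Bartz(2016)]{Bartz} D.~Bartz. Cross-validation based nonlinear shrinkage. arXiv:1611.00798, 2016.
\bibitem[Devroye and Wagner(1979)]{DW} L.~Devroye and T.~J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Transactions on Information Theory}, 25(2):202--207, 1979.
\bibitem[Good(1953)]{Good} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40:237--264, 1953.
\bibitem[Han et~al.(2025)]{HNSW} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu. Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
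\bibitem[Helffer and Sj\"ostrand(1989)]{HS} B.~Helffer and J.~Sj\"ostrand. \'Equation de Schr\"odinger avec champ magn\'etique et \'equation de Harper. In \emph{Schr\"odinger Operators}, Lecture Notes in Physics 345. Springer, 1989.
\bibitem[Koolen et~al.(2011)]{KKW} W.~M. Koolen, W.~Kot{\l}owski, and M.~K. Warmuth. Learning eigenvectors for free. In \emph{Advances in Neural Information Processing Systems}, pages 945--953, 2011.
\bibitem[Lam(2016)]{Lam} C.~Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. \emph{Annals of Statistics}, 44(3):928--953, 2016.
\bibitem[Latimer and Robinson(2023)]{LR} V.~Latimer and B.~D. Robinson. The local Ledoit--P\'ech\'e law. arXiv:2302.13708, 2023.
\bibitem[Ledoit and P\'ech\'e(2011)]{LP} O.~Ledoit and S.~P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probability Theory and Related Fields}, 151:233--264, 2011.
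\bibitem[Ledoit and Wolf(2012)]{LW} O.~Ledoit and M.~Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Annals of Statistics}, 40(2):1024--1060, 2012.
\bibitem[Liaw and Treil(2009)]{LT} C.~Liaw and S.~Treil. Rank one perturbations and singular integral operators. \emph{Journal of Functional Analysis}, 257(6):1947--1975, 2009.
\bibitem[Ma and Misiakiewicz(2026)]{MM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
\bibitem[McAllester and Schapire(2000)]{MS} D.~McAllester and R.~E. Schapire. On the convergence rate of Good--Turing estimators. In \emph{Conference on Computational Learning Theory}, 2000.
\bibitem[Minsker(2017)]{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 127:111--119, 2017.
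\bibitem[Orlitsky and Suresh(2015)]{OS} A.~Orlitsky and A.~T. Suresh. Competitive distribution estimation: Why is Good--Turing good. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem[Rogers and Wagner(1978)]{RW} W.~H. Rogers and T.~J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Annals of Statistics}, 6(3):506--514, 1978.
\bibitem[Sreekumar and Weinberger(2026)]{SW} S.~Sreekumar and N.~Weinberger. Quantum maximum likelihood prediction via Hilbert space embeddings. arXiv:2602.18364, 2026.
\bibitem[Tropp(2015)]{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.
\end{thebibliography}
\end{document}
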